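\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{algo}{Algorithm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Mi}{M_{\mathrm{ind}}}
\newcommand{\Mt}{M_{\mathrm{traj}}}

\title{The One-Round Communication Complexity of Distributed Value Prediction:\\ A Threshold at Dimension Times Horizon}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study offline value prediction with $C$ well-conditioned linear features and horizon $H=1/(1-\gamma)$. Each of $m$ machines holds $n$ independent transitions and sends one message of $B$ bits. Ziomek, Wang and Yang (2022) gave a lower bound of about $C$ bits for this problem. They asked whether the initial bias of temporal difference (TD) learning can be corrected so as to match their bound. We determine the budget needed for the centralised minimax risk, up to logarithmic factors, and find a threshold at $n\approx CH$. Above it, $C$ bits are necessary and sufficient. Below it, the answer is $\min\{n,C^2\}$ bits, so no protocol does substantially better than uploading the raw data or the whole least-squares TD matrix. We also determine the risk at smaller budgets. The obstruction comes from the form of the data. If the $n$ transitions on a machine form one trajectory, then the centralised risk is unchanged, the threshold disappears, and the budget is $1+\min\{n/H,C\}$ bits, with no assumption on mixing. The lower bounds hold for all protocols and all $m$. Two of the matching protocols require a minimum number of machines.
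\end{abstract}

\section{Introduction}

Consider many small devices that record the behaviour of a deployed policy. Each device sees little of the environment, uploads once, and receives no reply. Ziomek, Wang and Yang \cite{ZWY} introduced this model of distributed offline reinforcement learning and asked how the best possible risk depends on the length of the upload. For episodic value prediction they showed that averaging local Monte-Carlo fits needs about one number per feature. For non-episodic prediction from independent transitions they gave a lower bound with a similar budget. Their bound for distributed TD, however, contained an initial bias that does not decrease with the number of machines. They left open whether this bias can be removed and their lower bound matched.

One-shot averaging of TD is known to give a linear speedup once each machine has sufficiently many samples \cite{LO,TPO}. This leaves open the case that motivates the model, in which a machine has too little data to forget its initialisation. It also leaves open whether the difficulty belongs to TD or to the problem.

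We show that it belongs to the problem. With $C$ features and horizon $H$, TD needs about $CH$ transitions to forget its initialisation. We prove that the communication complexity changes abruptly at this sample size. Up to logarithmic factors, the minimax risk is
\begin{equation}\label{eq:R}
R(\beta)=\min\Big\{CH^2,\ \frac{C^2H^3}{mn}\max\Big\{1,\frac{\beta}{B}\Big\}\Big\},
\end{equation}
with the critical budget $\beta$ given in Table~\ref{tab:main}. Here $CH^2$ is the risk of returning zero, and $R(0)$ is the risk with pooled data.

\begin{table}[h]
\centering
\begin{tabular}{c|c|c|c}
\textbf{Local data} & \textbf{Sample size} & \textbf{Critical budget $\beta$} & \textbf{Optimal message}\\
\toprule
Independent & $n\ll CH$ & $\min\{n,C^2\}$ & raw data or LSTD matrix\\
transitions & $n\gg CH$ & $C$ & local TD estimate\\
\midrule
One trajectory & any $n$ & $1+\min\{n/H,C\}$ & multi-step transitions\\
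\bottomrule
\end{tabular}
\caption{Matching bounds, up to logarithmic factors. The symbols $\ll$ and $\gg$ also hide a logarithm. The exact conditions are in Theorems~\ref{th:lb}--\ref{th:tub}.}
\label{tab:main}
\end{table}

For example, take $H=C$. A machine with slightly fewer than $C^2$ transitions must send about $C^2$ bits. With logarithmically more transitions, it needs only about $C$ bits. Our contributions are as follows.
\begin{itemize}
\item We prove that below the threshold every one-round protocol needs $\widetilde\Omega(\min\{n,C^2\})$ bits per machine. This exceeds the budget in \cite{ZWY} by a factor of up to about $\min\{C,H\}$. It rules out any bias correction that would attain the centralised risk with messages of the size of a parameter vector.
\item We match the trade-off between bits and risk on both sides of the threshold, including the dependence on $C$ and $H$.
\item We determine the same trade-off for trajectories. They save a factor of up to $H$ in communication, although they do not change the centralised rate.
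\end{itemize}

\section{Problem Formulations}

A fixed policy induces a Markov reward process with at most $S$ states, discount factor $\gamma$ and value function $V$. As in \cite{ZWY}, the feature table $s\mapsto c_s\in\mathbb R^C$ is known to all parties. The law of the reward and next state is unknown. We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|$ for the operator norm. Throughout, $C\ge3$ and $H=1/(1-\gamma)\ge8$.

\begin{assumption}\label{as:1}
Rewards lie in $[-1,1]$, features satisfy $|c_s|\le1$, and $V(s)=c_s^T\theta$ for all $s$.
\end{assumption}

\begin{assumption}\label{as:2}
The chain is irreducible and aperiodic. Its stationary distribution $\pi$ satisfies $\Sigma:=\sum_s\pi(s)c_sc_s^T\succeq I/(\kappa C)$, where $\kappa\ge4$ is a fixed constant.
\end{assumption}

Since $\operatorname{tr}\Sigma\le1$, Assumption~\ref{as:2} says that the features are well conditioned. Our lower bounds therefore do not come from poor coverage. Unlike the non-episodic lower bound of \cite{ZWY}, we do not restrict to $\gamma<0.99$ or require a state of constant stationary probability.

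The $m$ machines hold independent histories. With \emph{independent transitions}, which is the non-episodic model of \cite{ZWY}, a history consists of $n$ independent triples $(s,r,s')$ with $s\sim\pi$. With \emph{trajectories}, it consists of $n$ consecutive steps started from $\pi$. Machine $i$ sends a message $Y^i$ of at most $B\ge1$ bits, and the server outputs $\hat\theta(Y^1,\dots,Y^m)$. Private and shared randomness are allowed.

\begin{definition}
The minimax risk is
\[
M=\sup_{\text{feature tables}}\ \inf_{\text{protocols}}\ \sup_{\text{processes}}\ \E|\hat\theta-\theta|^2,
\]
where the inner supremum is over processes satisfying Assumptions~\ref{as:1} and~\ref{as:2}. We write $\Mi$ and $\Mt$ for the two data models.
\end{definition}

The letter $K$ denotes a sufficiently large constant that depends only on $\kappa$ and may change between occurrences. The symbols $\lesssim$ and $\gtrsim$ hide such constants. Logarithms are natural, and $\ell=\log(SCHmn)$. The lower bounds assume $S\ge KC^3\sqrt H$, so that the hard instances fit in the state space.

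\subsection{Messages and Quantisation}

A \emph{word} is $O(\ell)$ bits. It can hold a state, or a number of magnitude at most $e^{K\ell}$ on a grid of spacing $P=e^{-K\ell}$. Numbers are rounded to a neighbouring grid point at random, independently and without bias. Each rounding adds variance at most $P^2$.

\section{Linear Value Function Prediction from Independent Transitions}

We begin with the lower bound. Part (c) is the main result of the paper.

\begin{theorem}\label{th:lb}
For all $m,n,B\ge1$:
\begin{enumerate}
\item[(a)] $\Mi\gtrsim R(0)$;
\item[(b)] $\Mi\gtrsim R(\min\{n,C\})/\log C$;
\item[(c)] if $n\le CH/(K\log C)$, then $\Mi\gtrsim R(\min\{n,C^2\})/\log^9C$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof sketch]
The full proof is in Appendices~\ref{ap:general} and~\ref{ap:lb}. The parameter contains two sign vectors $u$ and $v$. Each $v_j$ is a product of signs attached to rare transitions. Below the threshold, a typical machine misses a factor of every product, so these transitions tell it nothing about $v$.

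The remaining states form cycles indexed by pairs $(a,j)$. The walk on cycle $(a,j)$ has a small drift proportional to $u_av_j$. The drift leaves the stationary distribution unchanged, and sine and cosine features make the value function exactly linear. Thus each machine sees a noisy copy of $uv^T$. If it knew $v$, it could multiply this matrix by $v$ and send one vector. We prove that without $v$, a bit of its message carries only about as much information on $u$ as a single entry of the matrix.
\end{proof}

The first protocol in the algorithm below shows that (a) is tight when the budget is unlimited. Part (c) has a direct interpretation when $n\le C^2$: a message of $B\le n$ bits is worth no more than about $B$ raw transitions.

All our protocols use the same routine. Given pairs $(\hat A_t,\hat h_t)$, $t=1,\dots,p$, of a matrix and a vector, the routine $\mathsf{TD}$ computes
\begin{equation}\label{eq:td}
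\theta_0=0,\qquad \theta_t=\theta_{t-1}+\tfrac14(\hat h_t-\hat A_t\theta_{t-1}),
\end{equation}
and returns the average of $\theta_t$ over $\lfloor p/2\rfloor\le t<2\lfloor p/2\rfloor$. The pair of a transition $(s,r,s')$ is $(c_s(c_s-\gamma c_{s'})^T,\ rc_s)$. The average of a machine's $n$ pairs is its least-squares TD (LSTD) pair.

\begin{algo}[Three uploads for independent transitions]\label{alg:ind}
In each case $k$ is as large as the budget permits.
\begin{enumerate}
\item[(a)] \emph{Raw data.} Each machine sends $k\le n$ transitions, with rewards rounded to $\pm1$ without bias. The server runs $\mathsf{TD}$ on their pairs.
\item[(b)] \emph{LSTD matrix.} The machines form teams of size $\lceil C/k\rceil$. Each member sends up to $k\le C$ rows of its LSTD pair, so that a team supplies each row once. The server runs $\mathsf{TD}$ on the pairs assembled from the teams.
\item[(c)] \emph{Local TD.} Each machine runs $\mathsf{TD}$ on its transitions. It sends $k\le C$ coordinates of the result, assigned cyclically and clipped to the range of a word. The server averages the values received for each coordinate.
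\end{enumerate}
\end{algo}

\begin{theorem}\label{th:ub}
Let $B\ge K\ell$. Then:
\begin{enumerate}
\item[(a)] $\Mi\lesssim R(n\ell)$;
\item[(b)] if $B\ge KC\ell$ and $m\ge KC^2H\ell$, then $\Mi\lesssim R(C^2\ell)$;
\item[(c)] if $n\ge KCH\log(2m)$ and $mB\ge KC\ell$, then $\Mi\lesssim R(C\ell)$.
\end{enumerate}
Each bound is attained by the corresponding part of Algorithm~\ref{alg:ind} or by returning zero.
\end{theorem}

\begin{proof}[Proof sketch]
Stationarity makes \eqref{eq:td} stable with a step size that does not depend on $H$. On $p$ transitions its variance is $O(C^2H^3/p)$, and its bias decays exponentially in $p/(CH)$. Details are in Appendix~\ref{ap:ub}.
\end{proof}

These two theorems answer the question of \cite{ZWY}. Above the threshold, a constant step size and tail averaging remove the initial bias, and a budget of about $C$ bits is right. Below it, the centralised risk cannot be attained at that budget once $n$ is substantially larger than $C$, whatever the algorithm. The second regime appears only for long horizons.

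The absence of a reply from the server is essential for this conclusion.

\begin{proposition}\label{pr:feedback}
Suppose that the server may broadcast once, after hearing from half of the machines. If $m\ge KC^2H^2n$, then risk $O(C^2H^3/(mn))$ is attainable with all messages of length $O(C\ell)$.
\end{proposition}

\section{Linear Value Function Prediction from Trajectories}

In \cite{ZWY}, the episodic and non-episodic problems differ in two ways. Only the episodic process terminates, and only in the episodic problem do machines hold consecutive steps. We now keep the process non-episodic and change only the data.

\begin{theorem}\label{th:tlb}
For all $m,n,B\ge1$, we have $\Mt\gtrsim R(0)$ and $\Mt\gtrsim R(\min\{n/H,C\})/\ell^2$.
\end{theorem}

\begin{proof}[Proof sketch]
We use the same cycles, with $v$ known. A trajectory spends at most about $H+n/C$ steps on any one cycle, which limits the information in each bit. See Appendix~\ref{ap:tlb}.
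\end{proof}

A machine can combine $H$ consecutive steps into one multi-step transition. This handles short trajectories. For long ones, averaging local estimates is not enough, because the chain need not mix and a machine may never see most of the features. We instead use the local estimate as a control variate.

\begin{algo}[Multi-step upload]\label{alg:traj}
Let $\tau=\min\{n,\lceil H\rceil\}$, $T=\lfloor n/\tau\rfloor$ and $k=\lfloor B/(K\ell)\rfloor$. Each machine cuts its trajectory into $T$ blocks of length $\tau$. Let $c_t$ be the feature at time $t\tau$, let $G_t$ be the discounted reward within block $t$, and put $\delta_t=c_t-\gamma^\tau c_{t+1}$, for $0\le t<T$.
\begin{enumerate}
\item If $T\le C$, the machine sends the endpoints and returns of its first $\min\{k,T\}$ blocks. Its pair is the average of $(c_t\delta_t^T,G_tc_t)$ over these blocks.
\item If $T>C$, it computes $\vartheta=(I+\sum_tc_t\delta_t^T)^{-1}\sum_tG_tc_t$. It draws $k$ blocks uniformly with replacement and sends their endpoints and the numbers $\delta_t^T\vartheta$. It also sends $k$ independent uniform coordinates of $\vartheta$, with their indices. Rescaled by $C/k$, these give an unbiased estimate $\tilde\vartheta$ of $\vartheta$. Its pair is $(\hat A,\ \hat A\vartheta+\tilde\vartheta/T)$, where $\hat A$ is the average of $c_t\delta_t^T$ over the drawn blocks.
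\end{enumerate}
The server reconstructs the $m$ pairs from the messages and runs $\mathsf{TD}$ on them.
\end{algo}

\begin{theorem}\label{th:tub}
If $B\ge K\ell$ and $m\ge KC\ell$, then $\Mt\lesssim R(\ell^2\min\{n/H,C\})$. The bound is attained by Algorithm~\ref{alg:traj} or by returning zero.
\end{theorem}

\begin{proof}[Proof sketch]
Each pair is unbiased, however poor $\vartheta$ is. The variance added by subsampling blocks depends only on the error of $\vartheta$ along the machine's own trajectory. A martingale inequality controls this error without any mixing. See Appendix~\ref{ap:tub}.
\end{proof}

The two data models thus have the same centralised rate. When $H\le n\le C^2$ and $n\ll CH$, their critical budgets differ by a factor of $H$, up to logarithms.

\section{Discussions}

Liu and Olshevsky \cite{LO} and Tian, Paschalidis and Olshevsky \cite{TPO} proved linear speedups for one-shot averaging of TD after a local burn-in. Theorem~\ref{th:ub}(c) is a result of this kind. Theorem~\ref{th:lb}(c) shows that its burn-in is optimal, up to logarithms, among all protocols with messages of comparable length. Compressed TD has been analysed with repeated communication \cite{MPH,MM}. Salgia and Chi \cite{SC} proved horizon-dependent communication lower bounds for a class of tabular Q-learning algorithms. Their argument uses the bias caused by maximisation, and they contrast it with policy evaluation, where one round suffices. Our bound shows that one-round policy evaluation also has a horizon-dependent cost, and it applies to every protocol.

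The analysis of \eqref{eq:td} follows the usual approach to constant-step averaged TD \cite{LS,STNM}, with the Dirichlet-form identity familiar from \cite{BRS,Oll}. The cubic dependence of the centralised risk on $H$ goes back to the tabular case \cite{AMK}. Our use of control variates follows \cite{JZ,JLY}. A statistical advantage of trajectory data in offline learning was shown in \cite{TWS}, whereas the advantage found here is in communication.

Our lower bounds follow the data-processing and direct-sum approach of \cite{ZDJW,BGMNW}. Bounding the Fisher information of a message through concentration of the score is an idea of \cite{BHO}. Communication lower bounds for hidden low-rank structure appear in \cite{DS,DH}, and \cite{NSS} combines a log-Sobolev inequality with a truncated score for rank-one PCA. We need an inequality whose coefficient is the signal strength of one matrix entry, and we prove it as Lemma~\ref{le:sdpi}.

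Some cases remain open. We locate the threshold only between $CH/\log C$ and $CH\log(2m)$. When $C^2<n\ll CH$, which requires $H>C$, we match the lower bound only if $B\ge KC\ell$ and $m\ge KC^2H\ell$. We have not determined the dependence on $\kappa$. Finally, our upper bounds for raw transitions and trajectories use the known feature table to send a state in one word. The answer may differ if features are private real vectors.

\appendix

\section{General methods for the lower bounds}\label{ap:general}

We use the following published facts.
\begin{itemize}
\item[(F1)] Suppose a density on $\mathbb R$ is proportional to $e^{-\Phi-\Psi}$, with $\Phi''\ge1/2$ and $|\Psi|\le1$. Then each of its product measures satisfies $\operatorname{Ent}(f)\lesssim\E[|\nabla f|^2/f]$ for smooth $f>0$, where $\operatorname{Ent}(f)=\E f\log f-\E f\log\E f$. This combines the Bakry--\'Emery criterion, the Holley--Stroock lemma and tensorisation \cite{BGL}.
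\item[(F2)] Suppose $X$ has density $e^{-\Phi}$ with $\nabla^2\Phi\succeq I$, and $f$ is a vector-valued $a$-Lipschitz function. Then $\E|\E[f(X)|Y]-\E f(X)|^2\le2a^2I(X;Y)$ for any $Y$. This follows from the transportation inequality $W_2^2\le2\,\mathrm{KL}$ \cite{BGL}, applied to the law of $X$ given $Y$.
\item[(F3)] A measure on $\{\pm1\}^k$ proportional to $e^{x^T\mathsf Jx/2}$, with $0\preceq\mathsf J\preceq I/2$, satisfies $\Var f\le2\sum_i\E\Var(f|x_{-i})$ \cite[Theorem 1]{EKZ}.
\item[(F4)] Let $Q$ be a sum of independent positive semidefinite $b\times b$ matrices of norm at most one, with $\E Q\preceq2I$. Then $\PP(\|Q\|\ge t)\le b(2e/t)^t$ for $t\ge2e$ \cite[Theorem 1.1]{Tropp}.
\end{itemize}
We also use two elementary tail bounds. A standard Gaussian $b\times b$ matrix satisfies $\PP(\|Z\|>2\sqrt b+t)\le e^{-t^2/2}$. A binomial variable exceeds $N$ with probability at most $2^{-N}$ if $N$ is at least six times its mean.

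\subsection{Bound on mutual information for a rank-one signal}

\begin{lemma}\label{le:sdpi}
Let $u$ be uniform on $\{\pm1\}^b$, let $v\in\{\pm1\}^b$ and $\hat v=v/\sqrt b$, and let
\[
X=\sqrt\alpha\,u\hat v^T+Z,
\]
where $Z$ is a standard Gaussian matrix and $u,v,Z$ are independent. Let $Y$ be a finite-valued randomised function of $X$ alone.
\begin{enumerate}
\item[(a)] If $b=1$ and $v=1$, then $I(u;Y)\lesssim\alpha I(X;Y)$.
\item[(b)] If $v$ is uniform, $\alpha\le1/1600$ and $\max\{1,\log b\}\le\lambda\le b$, then
\[
I(u;Y|v)\lesssim\frac\alpha b\big(\lambda^3I(X;Y|v)+e^{-\lambda}\big).
\]
\end{enumerate}
\end{lemma}

Part (a) is the usual Gaussian contraction inequality. The factor $1/b$ in part (b) is the cost of not knowing $v$.

\begin{proof}
\emph{Step 1: reduction to Fisher information.} Part (a) follows from data processing if $\alpha>1/2$, so assume $\alpha\le1/2$. Let $z=u+N(0,I)$ and $\omega=(z,v)$. We may generate $X$ from $\omega$ by drawing its rows independently from $N(\sqrt\alpha z_a\hat v,\ I-\alpha\hat v\hat v^T)$. Define
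\begin{gather*}
s_\omega(X)=-\nabla_X\log p(X|\omega)=(X-\sqrt\alpha z\hat v^T)(I-\alpha\hat v\hat v^T)^{-1},\\
g(Y,\omega)=\E[s_\omega(X)\hat v\,|\,Y,\omega],\qquad \mathcal J=\E|g(Y,\omega)|^2.
\end{gather*}
Since $\nabla_z\log p(X|\omega)=\sqrt\alpha\,s_\omega(X)\hat v$, we have $\nabla_z\log p(y|\omega)=\sqrt\alpha\,g(y,\omega)$.

Each coordinate of $z$ has potential $x^2/2-\log\cosh x$. This differs by at most $\log2$ from $x^2/2-2\log\cosh(x/2)$, whose second derivative is at least $1/2$. Apply (F1) to $z\mapsto p(y|z,v)$, sum over $y$ and average over $v$. This gives
\begin{equation}\label{eq:lsi}
I(u;Y|v)\le I(z;Y|v)\lesssim\alpha\mathcal J.
\end{equation}
For (a), apply (F2) conditionally on $\omega$ to the $2$-Lipschitz function $s_\omega$. We get $\mathcal J\le8I(X;Y|\omega)\le8I(X;Y)$, as required. The remaining steps prove (b).

\emph{Step 2: posterior copies.} Given $X$, draw $\omega_r=(z_r,v_r)$, $r=1,\dots,b$, from the posterior of $\omega$, independently of each other and of $Y$. Each triple $(\omega_r,X,Y)$ has the original law. Put $\Omega=(\omega_1,\dots,\omega_b)$ and $Q=\sum_r\hat v_r\hat v_r^T$.

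The marginal density of $X$ is proportional to $\exp(-|X|^2/2+F(X))$, where
\[
F(X)=\log\E_{u,v}\exp(\sqrt\alpha\,u^TX\hat v)
\]
is convex. The density of $X$ given $\Omega$ is proportional to $p(X)^{1-b}\prod_rp(X|\omega_r)$. Its potential is therefore
\[
\Phi_\Omega(X)=\frac{|X|^2}2+\frac{\alpha}{2(1-\alpha)}\operatorname{tr}(XQX^T)+(b-1)F(X)+\text{(affine in $X$)},
\]
and $\nabla^2\Phi_\Omega\succeq I$. Let $\Xi=\nabla\Phi_\Omega(X)$. Integration by parts gives $\E[\Xi|\Omega]=0$. Since $-\nabla\log p(X)=\E[s_\omega(X)|X]$, we also have
\begin{equation}\label{eq:xi}
\Xi=\sum_rs_{\omega_r}(X)-(b-1)\E[s_\omega(X)|X].
\end{equation}
Hence $\E[\Xi|X,Y,\omega_r]=s_{\omega_r}(X)$ for every $r$. Put $g_r=g(Y,\omega_r)$ and $\Gamma=\sum_rg_r\hat v_r^T$. Then
\begin{equation}\label{eq:pair}
\E\langle\Xi,\Gamma\rangle=\sum_r\E\langle s_{\omega_r}(X)\hat v_r,g_r\rangle=b\mathcal J,
\qquad |\Gamma|^2\le\|Q\|\sum_r|g_r|^2.
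\end{equation}

\emph{Step 3: the posterior is spread out.} Let $\mathcal K=\{X:\|X\|\le10\sqrt b\}$. This set is convex, and $\PP(X\notin\mathcal K)\le e^{-24b}\le e^{-24\lambda}$.

For $X\in\mathcal K$, the posterior of $(u,v)$ is an Ising measure whose interaction matrix has norm at most $10\sqrt\alpha\le1/4$. Adding $I/4$ to that matrix does not change the measure, so (F3) applies. The posterior is invariant under a global sign change and thus has mean zero. Applied to linear functions, (F3) gives $\E[uu^T|X]\preceq2I$ and $\E[vv^T|X]\preceq2I$. For any matrix $E$, it then gives
\[
\Var(u^TEv\,|\,X)\le2\,\E\big[|Ev|^2+|E^Tu|^2\,\big|\,X\big]\le8|E|^2.
\]
Consequently $0\preceq\nabla^2F\preceq(8\alpha/b)I$ on $\mathcal K$. Moreover $\E[Q|X]\preceq2I$ on $\mathcal K$. By (F4) and $b\le e^\lambda$, the event $\mathcal E=\{\|Q\|\le30\lambda\}$ satisfies $\PP(\mathcal E^c)\le2e^{-24\lambda}$.

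\emph{Step 4: conclusion.} Define $\Xi'$ by replacing $\nabla F(X)$ in $\nabla\Phi_\Omega(X)$ with $\nabla F(\Pi X)$, where $\Pi$ is the Euclidean projection onto $\mathcal K$. The event $\mathcal E$ depends only on $\Omega$, and on this event $\Xi'$ is an $O(\lambda)$-Lipschitz function of $X$. Since $|\nabla F|\le\sqrt{\alpha b}$ everywhere, we have $|\Xi-\Xi'|\le2b^{3/2}\mathbf 1_{X\notin\mathcal K}$. Apply (F2) conditionally on $\Omega$, and use $\E[\Xi|\Omega]=0$, to obtain
\[
\E\big[\mathbf 1_{\mathcal E}\,|\E[\Xi|Y,\Omega]|^2\big]\lesssim\lambda^2I(X;Y|\Omega)+b^3e^{-24\lambda}.
\]
Here $I(X;Y|\Omega)\le I(X;Y|v_1)=I(X;Y|v)$, because $\Omega\to X\to Y$ is a Markov chain.

By \eqref{eq:xi} and Jensen's inequality, the $L^4$ norm of $|\Xi|$ is $O(b^2)$. Similarly, that of $|\Gamma|$ is $O(b^{3/2})$. H\"older's inequality bounds the contribution of $\mathcal E^c$ to $\E\langle\Xi,\Gamma\rangle$ by $O(b^{7/2}e^{-12\lambda})=O(e^{-8\lambda})$. The matrix $\Gamma$ is a function of $(Y,\Omega)$, so \eqref{eq:pair} and Cauchy--Schwarz give
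\[
b\mathcal J\lesssim\sqrt{\lambda^2I(X;Y|v)+e^{-21\lambda}}\ \sqrt{\lambda b\mathcal J}+e^{-8\lambda}.
\]
Thus $b\mathcal J\lesssim\lambda^3I(X;Y|v)+e^{-\lambda}$. Substituting in \eqref{eq:lsi} proves (b).
\end{proof}

\subsection{The hard instance}

Choose positive integers $L,b,d$ such that $b$ divides $d$, $C':=(L+1)d\le C$ and $H\ge4(L+1)$. Set
\[
D=\frac{L+1}H\le\frac14,\qquad q=\frac L{H-1},\qquad J=\Big\lceil\frac{2\pi}{\sqrt D}\Big\rceil,\qquad\psi=\frac{2\pi}J.
\]
Then $\gamma(1-q)=1-D$, $\gamma q=L/H\ge D/2$, $q\le D$ and $\sqrt D/2\le\psi\le\sqrt D$. For $0<\varepsilon\le\sqrt D$, put
\[
\Lambda=1-(1-D)\cos\psi,\qquad \chi=\frac{(1-D)\varepsilon\sin\psi}{\Lambda},\qquad \zeta=\frac{\Lambda(1+\chi^2)}{8\gamma q}.
\]
We have $D\le\Lambda\le3D/2$, so $\varepsilon/(5\sqrt D)\le\chi\le1$ and $0<\zeta\le3/4$.

The process depends on signs $u\in\{\pm1\}^d$ and $w\in\{\pm1\}^{d\times(L-1)}$. Let $v_j=\prod_lw_{jl}$, so that $v_j=1$ when $L=1$. Split $[d]$ into groups of size $b$. Denote the standard basis of $\mathbb R^{C'}$ by $e_a$ for $a\in[d]$ and $f_{jl}$ for $j\in[d]$, $l\in[L]$. There are two kinds of states.

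\begin{itemize}
\item \emph{Cycle states} are triples $(a,j,k)$, with $a,j$ in the same group and $k\in\mathbb Z_J$. The feature is $\cos(k\psi)e_a+\frac18\sin(k\psi)f_{j1}$, and the reward is zero. With probability $1-q$ the process steps to $(a,j,k\pm1)$, and the direction has mean $\varepsilon u_av_j$. With probability $q$ it moves to the relay state $[j,1,\sigma]$, where the sign $\sigma$ has mean $\zeta\sin(k\psi)$.
\item \emph{Relay states} are triples $[j,l,\sigma]$, with $j\in[d]$, $l\in[L]$ and $\sigma=\pm1$. The feature is $\sigma f_{jl}$. The reward is $\sigma$ if $l=L$ and zero otherwise. The process stays put with probability $1-q$. Otherwise it moves to $[j,l+1,\sigma w_{jl}]$ if $l<L$, and to a uniformly random cycle state if $l=L$.
\end{itemize}
The feature table does not depend on $u$ or $w$.

\begin{lemma}\label{le:instance}
The chain is irreducible and aperiodic. Its stationary distribution gives mass $1/(L+1)$ to the set of cycle states and to each relay level, and is uniform within each. We have $\Sigma\succeq I/(2C')$. The value function is linear in the features, and the coefficient of $e_a$ is $\rho u_a$, where $\rho\gtrsim\varepsilon D^{-3/2}$ does not depend on $u,w$.
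\end{lemma}

\begin{proof}
All states communicate because $\zeta<1$, and relay states have self-loops. The walk on each cycle preserves the uniform distribution. Since $\sum_k\sin(k\psi)=0$, an exit from a uniform cycle state is uniform on the first relay level. Each later move also preserves uniformity, and all $L+1$ levels are left with probability $q$. This identifies $\pi$. The matrix $\Sigma$ is diagonal, because $\sum_k\cos(k\psi)\sin(k\psi)=0$. Its entries are $1/(2C')$ on the $e_a$ and at least $1/C'$ on the $f_{jl}$.

Let $y=D^{-1}(L/(L+1))^{L-1}\ge1/(eD)$ and $\rho=\chi y/8$. We claim that
\[
V[j,l,\sigma]=\frac\sigma D\Big(\frac L{L+1}\Big)^{L-l}\prod_{l'=l}^{L-1}w_{jl'},\qquad
V(a,j,k)=\rho u_a\cos(k\psi)+\frac y8v_j\sin(k\psi).
\]
This function is linear in the features, with coefficient $yv_j$ on $f_{j1}$. It satisfies the Bellman equation at relay states, because $\gamma q/D=L/(L+1)$ and its average over cycle states is zero. At a cycle state, the addition formulas give
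\begin{align*}
\gamma\E[V(s')|s]={}&u_a\cos(k\psi)\Big[(1-\Lambda)\rho+\frac y8\Lambda\chi\Big]\\
&+v_j\sin(k\psi)\Big[(1-\Lambda)\frac y8-\rho\Lambda\chi+\gamma q\zeta y\Big].
\end{align*}
The two brackets equal $\rho$ and $y/8$. The Bellman equation has a unique solution, so the claim follows.
\end{proof}

If $C'<C$, attach to each state a label $c^+$ that is redrawn at every step, uniformly from the signed basis vectors of $\mathbb R^{C-C'}$. Use the feature $(c_s,c^+)/\sqrt2$. The parameter becomes $(\sqrt2\theta,0)$ and the covariance is at least $I/(4C)$. The labels carry no information, so we ignore them below. The resulting process satisfies Assumptions~\ref{as:1} and~\ref{as:2} and has $O(C^3\sqrt H)$ states.

\subsection{From mutual information to risk}

Draw $u$ and $w$ uniformly and independently. It suffices to bound the Bayes risk for each fixed value of the shared randomness. The messages are then independent given $(u,w)$. Pinsker's inequality gives $\E(\E[u_a|Y^{1:m},w])^2\le2I(u_a;Y^{1:m}|w)$. Since the $u_a$ are independent,
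\[
\E|\hat\theta-\theta|^2\ge\rho^2\big(d-2I(u;Y^{1:m}|w)\big)\ge\rho^2\Big(d-2\sum_iI(u;Y^i|w)\Big).
\]
Suppose that $I(u;Y^i|w)\le\nu\varepsilon^2$ for all $i$ and all $\varepsilon\le\varepsilon_0$, where $\varepsilon_0\le\sqrt D$. Taking $\varepsilon^2=\min\{\varepsilon_0^2,\ d/(4m\nu)\}$ gives
\begin{equation}\label{eq:risk}
M\gtrsim\frac d{D^3}\min\Big\{\varepsilon_0^2,\ \frac d{m\nu}\Big\}.
\end{equation}

To bound $\nu$, we define the \emph{pattern} $\mathcal T$ of a history. For independent transitions, it consists of everything except the directions of the steps along cycles. It reveals $w_{jl}$ exactly when some transition moves from level $l$ to level $l+1$ of relay $j$. For trajectories we use only $L=b=1$. The pattern is then the sequence of cycles and relays occupied, without the positions $k$ and signs $\sigma$.

In both cases $(\mathcal T,w)$ is independent of $u$. Given $\mathcal T,u,w$, the directions are independent, with means $\varepsilon u_av_j$. The history can be generated from the pattern and the directions without further knowledge of $u$ or $w$.

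Call a pattern \emph{$N$-good} if it has at most $N$ steps along each cycle and, when $L>1$, leaves at least one $w_{jl}$ unrevealed for every $j$.

\begin{lemma}\label{le:info}
We always have $I(u;Y^i|w)\le n\varepsilon^2$. Suppose also that $N\gtrsim n/C^2$ and that the pattern is $N$-good with probability $1-O(C^{-2})$.
\begin{enumerate}
\item[(a)] If $L=b=1$, then $I(u;Y^i|w)\lesssim\varepsilon^2NB$.
\item[(b)] If $L>1$, $b\ge\log C$ and $\varepsilon^2Nb\le1/6400$, then $I(u;Y^i|w)\lesssim\varepsilon^2NB\log^3C$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $Y=Y^i$. The independence properties above give
\[
I(u;Y|w)\le I(u;Y|w,\mathcal T)=I(u;Y|v,\mathcal T).
\]
A sign of mean $\pm\varepsilon$ has divergence at most $\varepsilon^2$ from a uniform sign. The conditional information is thus at most $n\varepsilon^2$ for every pattern. This proves the first claim. It also shows that patterns that are not good contribute $O(n\varepsilon^2/C^2)=O(N\varepsilon^2)$.

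Condition on a good pattern. If $L>1$, then $u$ and $v$ are still independent and uniform. Choose $\varepsilon'$ so that the sign of $N(\varepsilon',1)$ has mean $\varepsilon$. Since $\varepsilon\le1/2$, we have $\varepsilon'\le2\varepsilon$. The directions on cycle $(a,j)$ can be generated from the signs of $N$ independent $N(\varepsilon'u_av_j,1)$ variables. By sufficiency of the sum, they can be generated from
\[
X_{aj}=\varepsilon'\sqrt N\,u_av_j+Z_{aj},\qquad Z_{aj}\sim N(0,1).
\]
Hence $Y$ is a randomised function of $d/b$ independent matrices $X^1,\dots,X^{d/b}$, one for each group. Each has the form in Lemma~\ref{le:sdpi}, with $\alpha=\varepsilon'^2Nb$.

Let $u^r,v^r$ be the signs of group $r$. Independence of the groups and the chain rule give
\[
I(u;Y|v)\le\sum_rI(u^r;Y|v,X^{<r}),\qquad \sum_rI(X^r;Y|v,X^{<r})=I(X;Y|v)\le2B.
\]
Given $X^{<r}$ and the entries of $v$ outside group $r$, the message is a randomised function of $X^r$ alone. We may therefore apply Lemma~\ref{le:sdpi} to each term. In case (b) take $\lambda=\log C$, so that the terms $e^{-\lambda}$ sum to at most one.
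\end{proof}

\section{Proof of Theorem~\ref{th:lb}}\label{ap:lb}

\emph{Parts (a) and (b).} Take $L=b=1$, $d=\lfloor C/2\rfloor$ and $\varepsilon_0^2=D=2/H$. Then \eqref{eq:risk} becomes
\begin{equation}\label{eq:simple}
M\gtrsim\min\Big\{CH^2,\ \frac{C^2H^3}{m\nu}\Big\}.
\end{equation}
Taking $\nu=n$ proves (a).

Each cycle has stationary mass $1/(2d)$. Let $N=\lceil3n/d+5\log C\rceil$. The binomial tail bound shows that the pattern is $N$-good except with probability $d2^{-N}\le C^{-2}$. Lemma~\ref{le:info}(a) therefore allows $\nu=KNB$. Since $n/N\gtrsim\min\{n,C\}/\log C$, combining \eqref{eq:simple} with (a) proves (b).

\emph{Part (c).} Put $\lambda=\log C$. If $C$ is bounded by a constant, or if $n\le2C\lambda$, the claim follows from (b). Otherwise set
\[
L=\lceil3\lambda\rceil+1,\qquad d_0=\Big\lfloor\frac C{L+1}\Big\rfloor,\qquad b=\min\Big\{d_0,\Big\lfloor\frac nC\Big\rfloor\Big\},\qquad d=b\Big\lfloor\frac{d_0}b\Big\rfloor.
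\]
Then $b\ge\lambda$ and $C/4\le C'\le C$. The inequalities $2C\lambda<n\le CH/(K\lambda)$ imply $H\ge4(L+1)$, so the instance is defined.

A given transition reveals $w_{jl}$ with probability $q/C'$. For $K$ large,
\[
\frac{nq}{C'}\le\frac{4n(L+1)}{CH}\le\frac1e.
\]
Different signs must be revealed by different transitions. By a union bound over the choices of these transitions, all $L-1$ signs of a given relay are revealed with probability at most $(nq/C')^{L-1}\le C^{-3}$.

There are at most $C^2$ cycles, each of stationary mass $1/(C'b)$. Let $N=\lceil6n/(C'b)+6\lambda\rceil$. Some cycle has more than $N$ steps with probability at most $C^22^{-N}\le C^{-2}$. The pattern is thus $N$-good with probability at least $1-2C^{-2}$. Our choices also give
\[
N\ge\frac n{C^2},\qquad Nb\lesssim\frac{n\lambda}C\lesssim H,\qquad \frac nN\gtrsim\frac{\min\{n,C^2\}}\lambda.
\]
Lemma~\ref{le:info}(b) applies with $\varepsilon_0^2=1/(KH)$ and $\nu=KNB\lambda^3$. Since $d\gtrsim C/\lambda$ and $D\lesssim\lambda/H$, inequality \eqref{eq:risk} yields
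\[
\Mi\gtrsim\frac{CH^3}{\lambda^4}\min\Big\{\frac1H,\ \frac{C}{mNB\lambda^4}\Big\}
\gtrsim\frac1{\lambda^9}\min\Big\{CH^2,\ \frac{C^2H^3}{mn}\cdot\frac{\min\{n,C^2\}}B\Big\}.
\]
Together with (a), this proves (c). \qed

\section{Proof of Theorem~\ref{th:tlb}}\label{ap:tlb}

Use the instance with $L=b=1$ and $d=\lfloor C/2\rfloor$. Inequality \eqref{eq:simple} with $\nu=n$ gives $\Mt\gtrsim R(0)$.

A visit to a cycle ends with probability $q\ge1/H$ at each step, and there are at most $n+1$ visits. With probability $1-O(C^{-2})$, every visit therefore has at most $\lceil3H\ell\rceil$ steps. At each time, the conditional probability of entering a given cycle is at most $q/d$. The number of visits to that cycle is thus stochastically dominated by $1+\mathrm{Bin}(n,q/d)$. With probability $1-O(C^{-2})$, every cycle has $O(\ell+n/(CH))$ visits.

The pattern is consequently $N$-good with probability $1-O(C^{-2})$ for
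\[
N=\Big\lceil KH\ell\Big(\ell+\frac n{CH}\Big)\Big\rceil.
\]
Lemma~\ref{le:info}(a) allows $\nu=KNB$ in \eqref{eq:simple}, and $n/N\gtrsim\min\{n/H,C\}/\ell^2$. Combining this with $\Mt\gtrsim R(0)$ completes the proof. \qed

\section{Proofs of Theorem~\ref{th:ub} and Proposition~\ref{pr:feedback}}\label{ap:ub}

We use Lemmas~\ref{le:energy} and~\ref{le:td} from Appendix~\ref{ap:td}, with $\tau=1$ and $\mu=1/(\kappa CH)$. Returning zero has risk at most $\kappa CH^2$. It therefore suffices to attain the second term of \eqref{eq:R} when that term is at most $CH^2/K$.

\emph{Part (a).} Rounded rewards still lie in $[-1,1]$ and define the same value function. The server has $p=mk$ independent pairs, where $k\gtrsim\min\{n,B/\ell\}$. They satisfy \eqref{eq:cond} with $\sigma^2=6H$. If $\mu p<3$, return zero. Otherwise Lemma~\ref{le:td} and $e^{-\mu p/12}\lesssim1/(\mu p)$ give risk $O(C^2H^3/(mk))$, as required.

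\emph{Part (b).} Here $k\gtrsim\min\{C,B/(C\ell)\}$, and there are $p\gtrsim mk/C$ teams. By Jensen's inequality and independence, the LSTD pair of one machine satisfies
\[
\E|\hat Ax|^2\le2x^TAx-\mu|x|^2,\qquad \E|\hat h-\hat A\theta|^2\le6H/n.
\]
Both left-hand sides are sums over rows, so the same bounds hold for the pair assembled from a team. Rounding adds at most $CP^2|x|^2\le\mu|x|^2$ to the first and $CP^2(1+|\theta|^2)\le H/n$ to the second. Thus \eqref{eq:cond} holds with $\sigma^2=7H/n$. The assumption on $m$ gives $\mu p\ge K\ell$, so $e^{-\mu p/12}\lesssim1/(n\mu p)$. By Lemma~\ref{le:td}, the risk is
\[
O\Big(\frac{C^2H^3}{np}\Big)=O\Big(\frac{C^2H^3}{mn}\cdot\frac Ck\Big).
\]

\emph{Part (c).} Since $\mu n\ge K\log(2m)$, Lemma~\ref{le:td} shows that each local estimate $\bar\theta$ satisfies
\[
\E|\bar\theta-\theta|^2\lesssim\frac{C^2H^3}n,\qquad|\E\bar\theta-\theta|^2\lesssim\frac{C^2H^3}{mn}.
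\]
Clipping coordinate $a$ to $[-e^{K\ell},e^{K\ell}]$ does not increase its error. It changes the mean by at most $\E(\bar\theta_a-\theta_a)^2/(e^{K\ell}-|\theta_a|)$. Both bounds therefore survive clipping and rounding. Each coordinate is received from at least $\lfloor mk/C\rfloor\ge1$ independent machines, where $k\gtrsim\min\{C,B/\ell\}$. The bias--variance decomposition gives risk $O\big(\frac{C^2H^3}{mn}\cdot\frac Ck\big)$. \qed

\emph{Proof of Proposition~\ref{pr:feedback}.} Apply protocol (a) to half of the machines with $k=1$. Project the result onto the ball of radius $\sqrt{\kappa C}H$, round it, and broadcast it as $\tilde\theta$. Then $\E|\tilde\theta-\theta|^2\lesssim C^2H^3/m\lesssim H/n$.

Each remaining machine, with LSTD pair $(\hat A^i,\hat h^i)$, sends the rounded vector $\hat h^i-\hat A^i\tilde\theta$ and the endpoints of its first transition. Let $\hat A$ be the matrix of that transition, and put $\hat h=\hat h^i-\hat A^i\tilde\theta+\hat A\tilde\theta$. Conditionally on $\tilde\theta$, these pairs are independent and unbiased. Moreover,
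\[
\hat h-\hat A\theta=(\hat h^i-\hat A^i\theta)+(\hat A-\hat A^i)(\tilde\theta-\theta),
\]
so \eqref{eq:cond} holds with $\sigma^2\lesssim H/n+|\tilde\theta-\theta|^2$, including rounding. Their number $p$ satisfies $\mu p\gtrsim n$, so $e^{-\mu p/12}\lesssim1/(n\mu p)$. Apply Lemma~\ref{le:td} and average over $\tilde\theta$. \qed

\section{Proof of Theorem~\ref{th:tub}}\label{ap:tub}

Use Lemma~\ref{le:energy} with the block length $\tau$. Since $\tau\le2H$, we have $\mu\gtrsim\tau/(CH)$. Every block is stationary. The errors $\eta_t=G_t-\delta_t^T\theta$ have mean zero given the history up to the start of block $t$. They satisfy $\E\eta_t^2\le6H\tau$ and $|\eta_t|\le3H$.

In both cases of the algorithm, $\hat A$ is an average of matrices $c_t\delta_t^T$ over indices chosen independently of the data. Hence $\E\hat A=A$ and $\E|\hat Ax|^2\le2x^TAx$. It remains to check that $\hat h$ is unbiased and to bound $\sigma^2$. Rounding affects only $\hat h$. It adds at most $C^2P^2$ to $\sigma^2$, which is absorbed in the bounds below.

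We first dispose of the exponential term in Lemma~\ref{le:td}. If $T\ge2$, then $\tau\ge H$ and $\mu m\ge K\ell$, so $e^{-\mu m/12}\lesssim1/(T\mu m)$. The same bound holds trivially if $T=1$. Thus
\[
e^{-\mu m/12}|\theta|^2\lesssim\frac{C^2H^3}{mn}.
\]
The case $\mu m<3$ can occur only for $T=1$. Then $mn\lesssim CH$, and returning zero suffices.

\emph{The case $T\le C$.} Let $k'=\min\{k,T\}$. The pair is unbiased, and $\hat h-\hat A\theta$ is the average of $k'$ orthogonal terms $c_t\eta_t$. Hence $\sigma^2\lesssim H\tau/k'$, and
\[
\frac{\sigma^2}{\mu^2m}\lesssim\frac{C^2H^3}{mn}\cdot\frac T{k'}.
\]
The last factor is one if $T=1$. Otherwise $T\le\min\{n/H,C\}$, and the factor is $O(\max\{1,T\ell/B\})$.

\emph{The case $T>C$.} Now $\gamma^\tau\le1/e$ and $\mu\gtrsim1/C$. Put $U=\sum_{t<T}c_t\delta_t^T$ and $W=I+\sum_{t<T}c_tc_t^T$, and write $|x|_W^2=x^TWx$. For every $x$, the inequality $2ab\le a^2+b^2$ gives
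\[
x^TUx\ge(1-\gamma^\tau)\sum_{t<T}(c_t^Tx)^2-\frac{\gamma^\tau}2(c_T^Tx)^2.
\]
Only one boundary term appears, because the blocks are consecutive. It follows that
\begin{equation}\label{eq:path}
x^T(I+U)x\ge\tfrac12|x|_W^2,\qquad \sum_{t<T}(\delta_t^Tx)^2\le4|x|_W^2.
\end{equation}
In particular $\vartheta$ is well defined and $|\vartheta|\le2TH$, so every number sent fits in a word.

We have $(I+U)(\vartheta-\theta)=\sum_tc_t\eta_t-\theta$. By \eqref{eq:path},
\[
|\vartheta-\theta|_W\le2\Big|\sum_tc_t\eta_t\Big|_{W^{-1}}+2|\theta|.
\]
The vectors $c_t$ are predictable, and the $\eta_t$ are conditionally $3H$-sub-Gaussian. In this situation the self-normalised inequality \cite[Theorem 1]{APS} states that, with probability at least $1-e^{-x}$,
\[
\Big|\sum_tc_t\eta_t\Big|^2_{W^{-1}}\le9H^2(\log\det W+2x).
\]
Since $\log\det W\le C\log(1+T)$, we obtain $\E|\vartheta-\theta|_W^2\lesssim CH^2\ell$. Hence also $\E|\vartheta|^2\lesssim CH^2\ell$.

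Given the trajectory, $\hat h$ has mean $(U+I)\vartheta/T=T^{-1}\sum_tG_tc_t$. So $\hat h$ is unbiased. The vector
\[
\hat h-\hat A\theta=\hat A(\vartheta-\theta)+\tilde\vartheta/T
\]
has conditional mean $T^{-1}\sum_tc_t\eta_t$. Its total conditional variance is at most
\[
\frac1{kT}\sum_t\big(\delta_t^T(\vartheta-\theta)\big)^2+\frac{C|\vartheta|^2}{kT^2}.
\]
Using \eqref{eq:path} and $T>C$, we get $\sigma^2\lesssim(H^2/T)(1+C\ell/k)$. Therefore
\[
\frac{\sigma^2}{\mu^2m}\lesssim\frac{C^2H^3}{mn}\Big(1+\frac{C\ell^2}B\Big).
\]
In both cases Lemma~\ref{le:td} completes the proof. \qed

\section{Lemmas for TD learning}\label{ap:td}

\begin{lemma}\label{le:energy}
Start from $s\sim\pi$, let $s'$ be the state $\tau$ steps later, and let $G$ be the discounted reward collected in between. Put $\delta=c_s-\gamma^\tau c_{s'}$, $A=\E[c_s\delta^T]$, $h=\E[Gc_s]$ and $\mu=(1-\gamma^\tau)/(\kappa C)$. Then $A\theta=h$ and $|\theta|^2\le\kappa CH^2$. For all $x$,
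\[
x^TAx\ge\mu|x|^2,\qquad \E(\delta^Tx)^2\le2x^TAx-\mu|x|^2,\qquad \E(G-\delta^T\theta)^2\le6H\tau.
\]
\end{lemma}

\begin{proof}
The Bellman equation gives $A\theta=h$. Since $|V|\le H$, we have $\theta^T\Sigma\theta\le H^2$, which bounds $|\theta|$. Both $s$ and $s'$ have law $\pi$. Cauchy--Schwarz therefore gives $x^TAx\ge(1-\gamma^\tau)x^T\Sigma x$, and expanding the square gives
\[
2x^TAx=\E(\delta^Tx)^2+(1-\gamma^{2\tau})x^T\Sigma x.
\]
These imply the first two inequalities. For $\tau=1$,
\[
\E(r-\delta^T\theta)^2\le2+4\theta^TA\theta=2+4\E[rV(s)]\le6H.
\]
For general $\tau$, the error $G-\delta^T\theta$ is a discounted sum of $\tau$ one-step errors. These are martingale differences, so their variances add.
\end{proof}

\begin{lemma}\label{le:td}
Let $A,h,\mu$ be as in Lemma~\ref{le:energy}. Suppose that $p\ge3/\mu$ independent pairs have means $(A,h)$ and satisfy
\begin{equation}\label{eq:cond}
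\E|\hat A_tx|^2\le2x^TAx\quad\text{for all }x,\qquad \E|\hat h_t-\hat A_t\theta|^2\le\sigma^2.
\end{equation}
Then the output $\bar\theta$ of $\mathsf{TD}$ satisfies
\[
\E|\bar\theta-\theta|^2\lesssim\frac{\sigma^2}{\mu^2p}+e^{-\mu p/12}|\theta|^2,\qquad
|\E\bar\theta-\theta|^2\le e^{-\mu p/12}|\theta|^2.
\]
\end{lemma}

\begin{proof}
Let $x_t=\theta_t-\theta$, $a_t=\E|x_t|^2$, $\xi_t=\hat h_t-\hat A_t\theta$ and $p_0=\lfloor p/2\rfloor\ge p/3$. Then $x_{t+1}=x_t+\frac14(\xi_{t+1}-\hat A_{t+1}x_t)$. By \eqref{eq:cond},
\[
a_{t+1}\le a_t-\tfrac14\E[x_t^TAx_t]+\sigma^2/8.
\]
Iterating this inequality, and also summing it, gives
\[
a_t\le e^{-\mu t/4}|\theta|^2+\frac{\sigma^2}{2\mu},\qquad
\sum_{t=p_0}^{2p_0-1}\E[x_t^TAx_t]\le4a_{p_0}+\frac{p_0\sigma^2}2.
\]
The vectors $\Delta_t=\xi_{t+1}-(\hat A_{t+1}-A)x_t$ are martingale differences with $\E|\Delta_t|^2\le2\sigma^2+4\E[x_t^TAx_t]$. Summing the recursion gives
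\[
p_0A(\bar\theta-\theta)=4(x_{p_0}-x_{2p_0})+\sum_{t=p_0}^{2p_0-1}\Delta_t.
\]
Since $|Ax|\ge\mu|x|$, we obtain $\mu^2p_0^2\,\E|\bar\theta-\theta|^2\lesssim a_{p_0}+a_{2p_0}+p_0\sigma^2$. The first claim follows because $\mu p_0\ge1$.

Finally, $\E x_t=-(I-A/4)^t\theta$. Jensen's inequality and \eqref{eq:cond} give $|Ax|^2\le2x^TAx$, so $|(I-A/4)x|^2\le(1-\mu/4)|x|^2$. Averaging over $p_0\le t<2p_0$ proves the second claim.
\end{proof}

\end{document}
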